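\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Agnostic Learning of Halfspaces on Exchangeable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $\R^n$ is exchangeable if reordering the coordinates leaves
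it unchanged. We prove that halfspaces are agnostically learnable on every
exchangeable distribution in time $n^{O(\log(1/\eps)/\eps^2)}$. The
distribution is unknown to the learner, and nothing is assumed about its
support, moments or anti-concentration. Among statistical query algorithms the
exponent cannot be improved by more than the logarithmic factor. The closest
earlier result is an $n^{O(1/\eps^4)}$ time algorithm for Boolean coordinates
\citep{Wim10}. It treats each orbit of the symmetric group separately, whereas
a distribution on $\R^n$ can have a continuum of orbits.

Our main tool is a rounding theorem. The ranks $1,\ldots,n$ can be divided into
$O(\log(n)/\eps^2)$ fixed intervals such that averaging any sorted vector over
these intervals changes the value of any halfspace on at most an $\eps$
fraction of the permutations of the vector. We also obtain an
$n^{\poly(1/\eps)}$ time algorithm for exchangeable sequences of vectors of any
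fixed dimension.
\end{abstract}

\section{Introduction}

An agnostic learner receives random examples with arbitrary labels and has to
predict almost as well as the best function in a given class \citep{KSS94}.
For halfspaces this is the task of competing with the best linear classifier.
It is believed to be intractable when the example points can have any
distribution \citep{Dan16}. A basic question is therefore which properties of
the distribution make it solvable in polynomial time for every constant excess
error $\eps$.

Log-concavity is one such property, as \citet{KKMS08} showed using $\ell_1$
regression with polynomials. Independence of the coordinates is another:
\citet{BOW10} gave an $n^{O(1/\eps^4)}$ time algorithm for all product
distributions \citep[see also][]{HY22}. On the uniform distribution over the
cube, time $n^{O(\log(1/\eps)/\eps^2)}$ suffices \citep{FKV17}.

We study a third property, exchangeability. Exchangeable distributions include
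all mixtures of i.i.d.\ distributions, with no limit on the number of
components, all densities that depend only on an $\ell_p$ norm, and the law of
any random vector after a random shuffle. \citet{Wim10} showed that halfspaces
are agnostically learnable in time $n^{O(1/\eps^4)}$ on exchangeable
distributions over $\{0,1\}^n$, and \citet{FK15} obtained time
$n^{O(\log(1/\eps))}$ for the special case of disjunctions. Both works use a
separate approximation on each orbit of the symmetric group. The cube has only
$n+1$ orbits, but an alphabet of size $q$ gives $\binom{n+q-1}{q-1}$ of them.
With real coordinates the learner may never see two examples from one orbit.
To our knowledge no polynomial, or even quasi-polynomial, time algorithm was
known in this case.

Polynomials in the coordinates do not solve the problem. On some exchangeable
distributions over the cube, approximating a disjunction requires degree
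$\Omega(\sqrt n)$ \citep{FK15}. If the coordinates have density proportional
to $\exp(-|t|^{0.99})$, then for small $\eps$ no degree is enough to
approximate $\sgn(x_1)$. The latter result is due to \citet{BS15}, who asked
whether other basis functions can handle such heavy tails.

\subsection{Our Results}

We show that exchangeability alone makes halfspaces agnostically learnable, in
time $n^{O(\log(1/\eps)/\eps^2)}$. The algorithm is $\ell_1$ regression in a
basis that is built from unlabeled examples.

\begin{theorem}\label{th:basis}
Let $\D$ be an exchangeable distribution on $\R^n$ and let $\eps\in(0,1/2)$.
Given samples from $\D$, one can construct in time
$n^{O(\log(1/\eps)/\eps^2)}$ a set $\Phi$ of $n^{O(\log(1/\eps)/\eps^2)}$
efficiently computable functions for which the following holds with
probability at least $0.99$. For every halfspace $f$ there is a $p$ in the
span of $\Phi$ with $\E_{x\sim\D}[|f(x)-p(x)|]\le\eps$.
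\end{theorem}

A sample from $\D$ can be written as $z_\pi=(z_{\pi(1)},\ldots,z_{\pi(n)})$,
where $z$ is a random sorted vector and $\pi$ is an independent uniform
permutation. For fixed $z$, a halfspace is close to a function of $\pi$ of low
degree. The difficulty is that this function depends on $z$, whose
distribution is arbitrary and $n$-dimensional. Our main technical result is
that $O(\log(n)/\eps^2)$ averages of $z$ capture this dependence. Given a
partition of $[n]$ into \emph{cells}, let $\bar z_j$ be the average of $z$
over the cell containing $j$.

\begin{theorem}\label{th:round}
For all integers $n\ge2$ and $M\ge8$ there is an explicit partition of $[n]$
into $O(M\log n)$ cells such that for all $z_1\le\cdots\le z_n$, all
$w\in\R^n$ and all $\theta\in\R$,
\[
\pr_\pi\bigl[\sgn(\ip{w}{z_\pi}-\theta)\ne
\sgn(\ip{w}{\bar z_\pi}-\theta)\bigr]=O(1/\sqrt M).
\]
\end{theorem}

The cells grow geometrically away from the extreme ranks, as in the histograms
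of \citet{Bir87}. The entries of $w$ and $z$ may span arbitrarily many orders
of magnitude, so a bound on the variance of the rounding error does not
suffice. We separate large terms from small ones, in the spirit of the
critical index method \citep{Ser07}. The errors in the small terms cancel. For
the large terms we divide the permutations into chains along which the linear
form is monotone.

After rounding, the target is for each fixed $\pi$ a halfspace in the cell
averages. These are so few that halfspaces in them have a cover of polynomial
size under any distribution. We multiply the members of this cover by
low-degree monomials in $\pi$. The resulting basis has the product form used
by \citet{Wim10} and \citet{FK15}, with the cover in place of the indicators
of the orbits.

The method also applies when the exchangeable items are vectors, as in a
randomly ordered point cloud. Here $x=(x_1,\ldots,x_n)\in(\R^k)^n$, the
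distribution is invariant under permutations of the $n$ items, and a halfspace
has the form $\sgn(\sum_i\ip{w_i}{x_i}-\theta)$.

\begin{theorem}\label{th:vector}
For every fixed $k\ge2$, Theorem~\ref{th:basis} holds for exchangeable
distributions on $(\R^k)^n$, with size and time
$n^{O_k(\eps^{-4(k+1)}\log(1/\eps))}$.
\end{theorem}

\subsection{Applications}

Regression in these bases gives our learning results.

\begin{corollary}\label{cor:learn}
The following classes are agnostically learnable with excess error $\eps$ on
every unknown exchangeable distribution:
\begin{enumerate}
\item halfspaces on $\R^n$, in time $n^{O(\log(1/\eps)/\eps^2)}$;
\item Boolean functions of $m$ halfspaces on $\R^n$, in time
$n^{O(m^3\log(m/\eps)/\eps^2)}$;
\item halfspaces on $(\R^k)^n$ for fixed $k$, in time $n^{\poly(1/\eps)}$.
\end{enumerate}
\end{corollary}

The first part removes the restriction on the alphabet from the theorem of
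\citet{Wim10} and improves its exponent nearly quadratically. It also answers
the question of \citet{BS15} for all exchangeable distributions, however heavy
their tails. In Section~\ref{sec:learn} we explain why the exponent is nearly
optimal. We also show that, in contrast to product distributions,
exchangeability does not help with thresholds of general additive functions.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and assume $n\ge2$. We set $\sgn(t)=1$ for
$t\ge0$ and $\sgn(t)=-1$ otherwise. The letter $C$ stands for absolute
constants that may change from line to line. Norms of functions are taken with
respect to the underlying probability measure. Arithmetic operations and
comparisons on reals have unit cost.

Throughout, $\pi$ is a uniform element of the symmetric group $\Sym_n$, and we
say that \emph{position} $i$ holds \emph{rank} $\pi(i)$. For an $n\times n$
matrix $X$, let $S_X=S_X(\pi)=\sum_i X_{i,\pi(i)}$. A \emph{monomial of degree
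$d$} is the indicator of an event $\{\pi(i_1)=j_1,\ldots,\pi(i_d)=j_d\}$ with
distinct positions and distinct ranks. A function on $\Sym_n$ has degree at
most $d$ if it is a linear combination of monomials of degree at most $d$.

\subsection{Agnostic Learning}

\begin{definition}
An algorithm agnostically learns a class $\mathcal F$ of $\{-1,1\}$-valued
functions on $\D$ with excess error $\eps$ if the following holds for every
distribution of labeled examples $(x,y)$ with $x\sim\D$ and $y\in\{-1,1\}$.
Given independent examples, the algorithm outputs with probability at least
$2/3$ a hypothesis $h$ such that
$\pr[h(x)\ne y]\le\inf_{f\in\mathcal F}\pr[f(x)\ne y]+\eps$.
\end{definition}

The next theorem was stated by \citet{KKMS08} for polynomials. Their proof
applies to any finite basis.

\begin{theorem}\label{th:l1}
Suppose that every $f\in\mathcal F$ is within $\ell_1$ distance $\eps$, on
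$\D$, of the span of a finite set $\Phi$. Then $\ell_1$ regression over
$\Phi$, followed by thresholding, learns $\mathcal F$ on $\D$ with excess
error $O(\eps)$ and success probability $0.9$. It uses $\poly(|\Phi|,1/\eps)$
examples, time and evaluations of functions in $\Phi$.
\end{theorem}

\subsection{Two Classical Facts}

The first fact is a special case of the concentration function inequality of
\citet{Ess68}.

\begin{fact}\label{fact:esseen}
Let $\xi_1,\ldots,\xi_m$ be independent uniform signs and let
$\Delta_1,\ldots,\Delta_m\in\R$. The probability that $\sum_e\xi_e\Delta_e/2$
lies in a given interval of length $\lambda>0$ is at most
$C\lambda\bigl(\sum_e\min(\Delta_e^2,\lambda^2)\bigr)^{-1/2}$.
\end{fact}

For $g:\Sym_n\to\R$ let $(D_{ii'}g)(\pi)=g(\pi)-g(\pi\circ(i\,i'))$. The
operator $D_{ii'}$ is self-adjoint and satisfies $D_{ii'}^2=2D_{ii'}$. Put
\[
G=\frac1n\sum_{i<i'}D_{ii'},\qquad T_t=e^{-tG}.
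\]
The eigenvalues of $G$ lie in $[0,n]$, and $T_t$ is the Markov operator of the
continuous-time random transposition walk. Since the transpositions form a
conjugacy class, $G$ commutes with all permutations of the positions.

\begin{fact}\label{fact:degree}
An eigenfunction of $G$ with eigenvalue at most $d/2$ has degree at most $d$.
\end{fact}

To see this, consider the isotypic component indexed by a partition
$\lambda_1\ge\lambda_2\ge\cdots$ of $n$. The sum of all transpositions acts on
it as the scalar $\sum_r\sum_{c\le\lambda_r}(c-r)\le n(\lambda_1-1)/2$
\citep{DS81}. So $G$ acts as a scalar that is at least $(n-\lambda_1)/2$. The
components with $\lambda_1\ge n-d$ span the functions of degree at most $d$
\citep{EFP11}.

\section{$\ell_1$ Approximation on Exchangeable Distributions}

We begin with an anti-concentration bound for $S_X$ and use it to prove
Theorem~\ref{th:round}. We then treat a single orbit, and finally combine the
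two results into a basis.

\subsection{Anti-Concentration of Permutation Sums}

For an $n\times n$ matrix $X$ and $s>0$, define
\[
\Gamma_X(s)=\frac1{n^3}\sum_{i,i',j,j'\in[n]}
\min\bigl((X_{ij}-X_{ij'}-X_{i'j}+X_{i'j'})^2,\,s^2\bigr).
\]
The next lemma allows the width of the window around $\theta$ to depend on
$\pi$ through a second permutation sum.

\begin{lemma}\label{lem:anti}
Let $n\ge4$, let $X,Y$ be $n\times n$ matrices, and suppose that every row of
$Y$ sums to zero. Put $\sigma^2=\frac1{n-1}\sum_{i,j}Y_{ij}^2$. Then
$\E[S_Y^2]\le\sigma^2$, and for all $\theta\in\R$, $\lambda\ge0$ and $s>0$,
\[
\pr\bigl[|S_X-\theta|\le\lambda+|S_Y|\bigr]\le
\frac{C(\lambda+\sigma+s)}{\sqrt{\Gamma_X(s)}}.
\]
\end{lemma}

\begin{proof}
For $i\ne i'$ the zero row sums give
$\E[Y_{i,\pi(i)}Y_{i',\pi(i')}]=-\frac1{n(n-1)}\sum_jY_{ij}Y_{i'j}$. Hence for
every $I\subseteq[n]$,
\begin{equation}\label{eq:var}
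\E\Bigl[\Bigl(\sum_{i\in I}Y_{i,\pi(i)}\Bigr)^2\Bigr]
=\frac1{n-1}\sum_{i\in I}\sum_jY_{ij}^2
-\frac1{n(n-1)}\sum_j\Bigl(\sum_{i\in I}Y_{ij}\Bigr)^2\le\sigma^2 .
\end{equation}
This proves the first claim. For the second, write $\Gamma=\Gamma_X(s)$. We
may assume $s^2\le\Gamma$, as the bound is trivial otherwise.

Take $\pi=\beta\circ\alpha^{-1}$ with $\alpha,\beta$ independent and uniform,
so that $S_X=\sum_lX_{\alpha(l),\beta(l)}$. Let $m=\lfloor n/4\rfloor$. For
$e\le2m$, let $\Delta_e$ be the change in $S_X$ caused by exchanging
$\beta(2e-1)$ and $\beta(2e)$. Put
\[
W_1=\sum_{e\le m}\min(\Delta_e^2,s^2),\quad
W_2=\sum_{m<e\le2m}\min(\Delta_e^2,s^2),\quad
Z_1=\sum_{l\le2m}Y_{\alpha(l),\beta(l)},\quad Z_2=S_Y-Z_1 .
\]
By \eqref{eq:var}, applied for each fixed $\alpha$, both $\E[|Z_1|]$ and
$\E[|Z_2|]$ are at most $\sigma$.

The terms of $\Gamma$ with $i=i'$ or $j=j'$ vanish, so
$\E[W_b]\ge m\Gamma/n\ge\Gamma/7$ for $b=1,2$. For $e\ne e'$, consider the
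four indices that determine $\Delta_e$ and the four that determine
$\Delta_{e'}$. Their joint law has density at most
$\bigl(\frac{n(n-1)}{(n-2)(n-3)}\bigr)^2\le1+C/n$ with respect to the product
of the two laws. Using also $\E[W_b]\le ns^2$, we get
\[
\mathbf{Var}[W_b]\le s^2\E[W_b]+\tfrac Cn\E[W_b]^2\le Cs^2\E[W_b].
\]
Chebyshev's inequality gives
$\pr[W_b<\Gamma/14]\le Cs^2/\Gamma\le Cs/\sqrt\Gamma$.

Now condition on $\alpha$, and on $\beta$ up to the exchanges indexed by
$m<e\le2m$. This fixes $Z_1$ and $W_2$, and $S_X$ becomes a constant plus
$\sum_{m<e\le 2m}\xi_e|\Delta_e|/2$ with independent uniform signs. Apply
Fact~\ref{fact:esseen} to an interval of length $2\lambda+4|Z_1|+s$. The
conditional probability of $|S_X-\theta|\le\lambda+2|Z_1|$ is then at most
$C(\lambda+|Z_1|+s)/\sqrt{W_2}$. So this event has probability at most
$C(\lambda+\sigma+s)/\sqrt\Gamma$. The exchanges with $e\le m$ give the same
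bound for $Z_2$. The lemma follows since $|S_Y|\le2\max(|Z_1|,|Z_2|)$.
\end{proof}

\subsection{Rounding an Orbit}\label{sec:round}

We first describe the cells. The ranks $j\le\lceil n/2\rceil$ form the left
side and the other ranks form the right side. On each side, number the ranks
$1,2,\ldots$ starting from the most extreme one. \emph{Layer} $0$ of a side
consists of its ranks numbered at most $M$, and layer $t\ge1$ consists of
those with numbers in $(2^{t-1}M,2^tM]$.

A layer $L$ with $|L|>M$ is called \emph{coarse}. We cut it into $M$ intervals
of nearly equal size, each with at most $2|L|/M$ ranks. All other layers are
cut into singletons. This gives $O(M\log n)$ cells. Every coarse layer $L$ is
immediately preceded on its side by a layer $L'$ with $|L'|\ge|L|/2$.

\begin{proof}[Proof of Theorem~\ref{th:round}]
Assume that there is a coarse layer, since otherwise $\bar z=z$. Adding a
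constant to all entries of $z$ shifts $\ip w{z_\pi}$ and $\ip w{\bar z_\pi}$
by the same constant. So does adding a constant to all entries of $w$, because
$\sum_jz_j=\sum_j\bar z_j$. We may therefore assume that $z\le0$ on the left
side and $z\ge0$ on the right side. We may also assume that at least $n/2$
weights are nonnegative and at least $n/2$ are nonpositive.

For a coarse layer $L$ let $\rho_L=\max_{j\in L}|z_j|$. The values of $z$ on
$L$ lie in an interval of length $\rho_L$. To each pair $(i,L)$ of a position
and a coarse layer we assign the \emph{mass} $|L|/n$ and the \emph{magnitude}
$a(i,L)=|w_i|\rho_L$. Define
\begin{equation}\label{eq:V}
V(u)=\sum_{(i,L)}\frac{|L|}n\min\bigl(a(i,L)^2,u^2\bigr).
\end{equation}
List the pairs in order of nonincreasing magnitude. Their total mass exceeds
$M$, and each mass is at most $1$. Take the shortest prefix of mass at least
$M/8$. Its mass is at most $M/4$. Call the pairs in this prefix \emph{large}
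and the others \emph{small}, and let $s$ be the magnitude of the last large
pair. Then $V(s)\ge Ms^2/8$.

Let $z_j^-$ and $z_j^+$ be the least and greatest values of $z$ on the cell of
$j$. Call a matrix $X$ \emph{admissible} if $X_{ij}=w_i\zeta_{ij}$ with
$\zeta_{ij}\in[z_j^-,z_j^+]$ for all $i,j$. We claim that
\begin{equation}\label{eq:gamma}
\Gamma_X(u)\ge V(u)/12\qquad\text{for every admissible $X$ and every $u>0$.}
\end{equation}
Given $(i,L)$, choose $j\in L'$, a rank $j'$ on the other side, and a position
$i'$ with $w_iw_{i'}\le0$. There are at least $(|L|/2)(n/3)(n/2)$ choices. For
each of them, the two terms of
\[
X_{ij}-X_{ij'}-X_{i'j}+X_{i'j'}
=w_i(\zeta_{ij}-\zeta_{ij'})+(-w_{i'})(\zeta_{i'j}-\zeta_{i'j'})
\]
are both nonnegative or both nonpositive. The first has absolute value at
least $|w_i|\rho_L$. Different layers $L$ have different predecessors $L'$, so
no quadruple is counted twice. This proves \eqref{eq:gamma}.

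Let $X^*_{ij}=w_i\bar z_j$ if $j\in L$ for a large pair $(i,L)$, and
$X^*_{ij}=w_iz_j$ otherwise. Let $Y_{ij}=w_i(\bar z_j-z_j)$ if $j\in L$ for a
small pair $(i,L)$, and $Y_{ij}=0$ otherwise. Then
$\ip w{\bar z_\pi}=S_{X^*}+S_Y$. We compare both signs in the theorem with
$\sgn(S_{X^*}-\theta)$.

\paragraph{Small pairs.}
If $s=0$ then $Y=0$, so suppose that $s>0$. The rows of $Y$ sum to zero. Since
$z$ is sorted, the widths $z^+_j-z^-_j$ of the cells of $L$ add up to at most
$\rho_L$. Hence $\sum_{j\in L}(\bar z_j-z_j)^2\le(2|L|/M)\rho_L^2$. Small
pairs have magnitude at most $s$, so $\sum_{i,j}Y_{ij}^2\le2nV(s)/M$. By
Lemma~\ref{lem:anti} and \eqref{eq:gamma},
\begin{equation}\label{eq:small}
\pr\bigl[\sgn(\ip w{\bar z_\pi}-\theta)\ne\sgn(S_{X^*}-\theta)\bigr]
\le\pr\bigl[|S_{X^*}-\theta|\le|S_Y|\bigr]
\le C\,\frac{\sqrt{V(s)/M}+s}{\sqrt{V(s)}}\le\frac C{\sqrt M}.
\end{equation}

\paragraph{Large pairs.}
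If $j\in L$ for a large pair $(i,L)$, let $X^-_{ij}$ and $X^+_{ij}$ be the
smaller and the larger of $w_iz_j^-$ and $w_iz_j^+$. Elsewhere let
$X^\pm_{ij}=w_iz_j$. Both $\ip w{z_\pi}$ and $S_{X^*}$ lie between $S_{X^-}$
and $S_{X^+}$, so it remains to bound $\pr[S_{X^-}<\theta\le S_{X^+}]$.

We change $X^-$ into $X^+$ one large pair at a time. All the intermediate
matrices are admissible. Let $X$ and $X'$ be the matrices before and after the
step for $(i,L)$, and let $\mathcal E$ be the event $S_X<\theta\le S_{X'}$.
Let $N$ be the total mass of the list up to and including $(i,L)$. We will
show that
\begin{equation}\label{eq:step}
\pr[\mathcal E]\le\frac{|L|}n\Bigl(\frac C{M\sqrt N}+e^{-M/32}\Bigr).
\end{equation}
Put $a=a(i,L)$. The event $\mathcal E$ requires $a>0$ and $\pi(i)\in L$. We
treat the case $w_i>0$. The case $w_i<0$ is the same with the signs and the
order of the ranks reversed.

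Let $P$ be the set of positions $i'$ such that $w_{i'}\le0$ and $(i',L)$ is
small. At most $(M/4)(n/|L|)\le n/4$ positions form a large pair with $L$, so
$|P|\ge n/4$. For a permutation with $\pi(i)\in L$, put
$Q=\{i\}\cup(P\cap\pi^{-1}(L))$. Two such permutations belong to the same
\emph{chain} if they have the same set $Q$, agree outside $Q$, and give the
positions of $Q\setminus\{i\}$ ranks in the same relative order.

A chain has $q=|Q|$ members. If $j_1<\cdots<j_q$ are the ranks held by $Q$,
then the $p$-th member is the one with $\pi(i)=j_p$. Let $R_p$ be the
contribution to $S_X$ of the positions other than $i$ in this member. There we
have
\[
S_X=R_p+w_iz^-_{j_p},\qquad S_{X'}=R_p+w_iz^+_{j_p}.
\]
In passing from member $p$ to member $p+1$, one position $i'\in P$ moves from
rank $j_{p+1}$ down to rank $j_p$. Thus
$R_{p+1}-R_p=|w_{i'}|(z_{j_{p+1}}-z_{j_p})$. It follows that $R_p$ is
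nondecreasing and that $R_q-R_1\le\max_{i'\in P}|w_{i'}|\rho_L\le a$. We draw
two conclusions.

First, the members of a chain that lie in $\mathcal E$ all place $i$ in the
same cell. Indeed, if members $p<p'$ both lie in $\mathcal E$ and $j_p,j_{p'}$
are in different cells, then
\[
\theta\le R_p+w_iz^+_{j_p}\le R_{p'}+w_iz^-_{j_{p'}}<\theta,
\]
which is impossible. So $\mathcal E$ contains at most $2|L|/M$ members of each
chain.

Second, if some member $p$ lies in $\mathcal E$, then $\theta=R_p+w_i\zeta$
for some $\zeta\in[z^-_{j_p},z^+_{j_p}]$. Hence \emph{every} member of that
chain satisfies $|S_X-\theta|\le2a$.

Applying both conclusions to the chains with $q>|L|/8$, we obtain
\begin{equation}\label{eq:chains}
\pr[\mathcal E]\le\frac{16}M\pr\bigl[\pi(i)\in L,\ |S_X-\theta|\le2a\bigr]
+\pr\bigl[\pi(i)\in L,\ q\le|L|/8\bigr].
\end{equation}
Condition on $\pi(i)=j$ for some $j\in L$. Then $q-1$ is hypergeometric, with
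$|L|-1\ge M$ draws and success fraction at least $1/4$. By Hoeffding's
inequality, $q\le|L|/8$ has probability at most $e^{-M/32}$.

Under the same conditioning, $S_X-X_{ij}$ is the permutation sum of the matrix
$\tilde X$ obtained by deleting row $i$ and column $j$. At most $4n^3$
quadruples use this row or column, so \eqref{eq:gamma} gives
\[
\Gamma_{\tilde X}(a)\ge\Gamma_X(a)-4a^2\ge(N/12-4)a^2 .
\]
If $N\ge96$, then Lemma~\ref{lem:anti} with $Y=0$ bounds the conditional
probability of $|S_X-\theta|\le2a$ by $C/\sqrt N$. If $N<96$, this bound is
trivial. Substituting into \eqref{eq:chains} proves \eqref{eq:step}.

Finally, we sum \eqref{eq:step} over the large pairs. A pair of mass $\nu$
satisfies $\nu/\sqrt N\le2(\sqrt N-\sqrt{N-\nu})$, and the large pairs have
total mass at most $M/4$. Therefore
\[
\pr[S_{X^-}<\theta\le S_{X^+}]\le\frac{C\sqrt M}M+Me^{-M/32}
\le\frac C{\sqrt M}.
\]
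Together with \eqref{eq:small}, this proves the theorem.
\end{proof}

\subsection{Smoothing on a Single Orbit}

On one orbit a halfspace has the form $\sgn(S_X-\theta)$. \citet{Wim10}
established the noise stability of halfspaces on the symmetric group. We need
a version for the operator $T_t$, which we prove using the random grouping
argument of \citet{Per04}.

\begin{lemma}\label{lem:smooth}
If $f=\sgn(S_X-\theta)$ for some matrix $X$, then $\|f-T_tf\|_1\le C\sqrt t$
for all $t>0$.
\end{lemma}

\begin{proof}
Let $u$ be a positive integer and $p=1/u$. Let $A\subseteq[n]$ contain each
position independently with probability $p$. Let $P_A$ be the orthogonal
projection that averages a function over all permutations of the positions in
$A$. We first show that
\begin{equation}\label{eq:peres}
\E_A\bigl[\|f-P_Af\|_2^2\bigr]\le2/\sqrt u .
\end{equation}
Assign the positions independently and uniformly to $u$ groups, and let
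$\tau_b$ be a uniform permutation of group $b$. For $\eta\in\{0,1\}^u$ put
$\pi_\eta=\pi\circ\prod_b\tau_b^{\eta_b}$. Then $S_X(\pi_\eta)$ is an affine
function of $\eta$. So $\eta\mapsto f(\pi_\eta)$ is a halfspace, and its total
influence is at most $\sqrt u$. The endpoints of a random edge of the cube
give a pair distributed as $(\pi,\pi\circ\tau)$, where $\tau$ is a uniform
permutation of $A$. Hence $\pr[f(\pi)\ne f(\pi\circ\tau)]\le1/\sqrt u$. The
left side of \eqref{eq:peres} is twice this probability.

Next let $g$ be a unit eigenfunction of $G$ with eigenvalue $\ell\ge u$. Put
$G_A=\frac1n\sum_{\{i,i'\}\subseteq A}D_{ii'}$, so that $\E_A[G_Ag]=p^2\ell g$.
Put $K_i=\sum_{i'\ne i}D_{ii'}$, so that $0\preceq K_i\preceq2nI$ and
$\sum_iK_i=2nG$. The Efron--Stein inequality gives
\begin{align*}
\E_A\bigl[\|G_Ag-p^2\ell g\|_2^2\bigr]
&\le\frac p{n^2}\sum_i\E_A\Bigl[\Bigl\|\sum_{i'\in A\setminus\{i\}}
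D_{ii'}g\Bigr\|_2^2\Bigr]
\le\frac p{n^2}\sum_i\Bigl(p^2\|K_ig\|_2^2
+p\sum_{i'\ne i}\|D_{ii'}g\|_2^2\Bigr)\\
&\le\frac p{n^2}(2np^2+2p)\sum_i\ip g{K_ig}
=4p^3\ell+\frac{4p^2\ell}n\le8p^4\ell^2 .
\end{align*}
The last step uses $1/n\le1/\ell\le p$. Since $P_AG_A=0$, the Cauchy--Schwarz
inequality yields
\[
p^2\ell=\E_A\bigl[\ip{g-P_Ag}{G_Ag}\bigr]
\le\E_A\bigl[\|g-P_Ag\|_2^2\bigr]^{1/2}\cdot3p^2\ell .
\]
The positive semidefinite operator $\E_A[I-P_A]$ commutes with $G$. We have
just shown that it is at least $1/9$ on every eigenspace of $G$ with
eigenvalue at least $u$.

Let $W(u)$ be the squared norm of the projection of $f$ on these eigenspaces.
By \eqref{eq:peres}, $W(u)\le18/\sqrt u$ for positive integers $u$. As $W$ is
nonincreasing and at most $1$, we have $W(u)\le C/\sqrt u$ for all real $u>0$.
Finally, $|f|=1$ and $|T_tf|\le1$, so
\[
\|f-T_tf\|_1=1-\ip f{T_tf}=\int_0^\infty te^{-tu}W(u)\,du\le C\sqrt t .
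\qedhere
\]
\end{proof}

\subsection{The Basis}

We give the construction for items in $\R^k$, so that it can be reused in
Section~\ref{sec:vector}. For $w,x\in(\R^k)^n$ write
$\ip wx=\sum_i\ip{w_i}{x_i}$.

\begin{definition}
A \emph{$\gamma$-rounding scheme with $B$ cells} consists of a fixed partition
of $[n]$ into $B$ cells and a polynomial time rule that rearranges any
$x\in(\R^k)^n$ into a sequence $z=z(x)$. The sequence $z$ must depend only on
the multiset of items of $x$. For all $x$, $w$ and $\theta$ we require
\[
\pr_\pi\bigl[\sgn(\ip w{z_\pi}-\theta)\ne
\sgn(\ip w{\bar z_\pi}-\theta)\bigr]\le\gamma .
\]
\end{definition}

To pass from noise stability to $\ell_1$ approximation, we smooth before
truncating, as do \citet{FKV17}.

\begin{lemma}\label{lem:basis}
Let $\gamma\le1/2$, and suppose that we have a $\gamma$-rounding scheme with
$B$ cells and samples from an exchangeable distribution $\D$ on $(\R^k)^n$.
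For every $m\ge1$ one can construct a set $\Phi$ of efficiently computable
functions, with size and time
$(1/\gamma)^{O(mkB)}\,n^{O(\log(1/\gamma)/\gamma^2)}$. With probability at
least $0.99$, every Boolean function of $m$ halfspaces is within $\ell_1$
distance $Cm\gamma$, on $\D$, of the span of $\Phi$.
\end{lemma}

\begin{proof}
Let $\mu=\mu(x)\in\R^{kB}$ list the cell averages of $z(x)$. We first build a
cover of the halfspaces on $\R^{kB}$ in the standard way. Draw
$O((kB/\gamma)\log(1/\gamma))$ samples of $\mu$. Symmetric differences of
halfspaces have VC dimension $O(kB)$. So by the $\eps$-net theorem
\citep{HW87}, with probability $0.995$ any two halfspaces that agree on the
samples disagree with probability at most $\gamma$. By Sauer's lemma,
halfspaces induce $(1/\gamma)^{O(kB)}$ labelings of the samples.

We list these labelings by adding one sample at a time and testing each
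extension with a linear program in $kB+1$ variables. Each program takes
$(1/\gamma)^{O(kB)}$ expected operations \citep{MSW96}. Imposing a time limit
on the whole search costs another $0.005$ in success probability. Let $\HH$
contain one halfspace for each labeling. Every halfspace in $\mu$ then agrees
with some member of $\HH$ except with probability $\gamma$.

Let $z$ be distributed as $z(x')$ for $x'\sim\D$, and let $\pi$ be independent
and uniform. By exchangeability $x=z_\pi$ has distribution $\D$, and $z(x)=z$.
Put $t=\gamma^2$ and $d=\lceil2\ln(1/\gamma)/\gamma^2\rceil$. The set $\Phi$
consists of the functions
\[
x\mapsto\psi(\mu(x))\cdot\E[\chi(\pi)\mid x],
\]
where $\psi$ is a product of at most $m$ members of $\HH$ and $\chi$ is a
monomial of degree at most $d$. There are at most $(|\HH|+1)^m(n^2+1)^d$ of
them.

These functions are easy to evaluate. Given $x$, the permutation $\pi$ is
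uniform subject to $z_\pi=x$. So $\E[\chi(\pi)\mid x]=0$ if $\chi$ requires
some $\pi(i)=j$ with $x_i\ne z_j$. Otherwise it equals
$\prod_v(n_v-d_v)!/n_v!$. Here $v$ runs over the distinct items, $n_v$ is the
number of positions with item $v$, and $d_v$ is the number of these positions
that $\chi$ constrains.

Now let $F=\Psi(f_1,\ldots,f_m)$ with $f_b(x)=\sgn(\ip{w^b}x-\theta_b)$, and
regard $F$ as a function of $(\pi,z)$. For fixed $\pi$, the quantity
$\ip{w^b}{\bar z_\pi}$ is a linear function of $\mu$. Hence some
$h_{b,\pi}\in\HH$ agrees with $\sgn(\ip{w^b}{\bar z_\pi}-\theta_b)$ except
with probability $\gamma$ over $z$. Put
\[
g(\pi,z)=\Psi\bigl(h_{1,\pi}(\mu),\ldots,h_{m,\pi}(\mu)\bigr).
\]
Then $|g|=1$, and the rounding property gives $\pr[F\ne g]\le2m\gamma$.
Expanding $\Psi$ as a multilinear polynomial, we can write
$g=\sum_\psi c_\psi(\pi)\psi(\mu)$ for some functions $c_\psi$ on $\Sym_n$.

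Let $\Pi$ project onto the eigenspaces of $G$ with eigenvalue at most $d/2$.
Let all operators act on the variable $\pi$, and set
$p=\Pi T_tg=\sum_\psi(\Pi T_tc_\psi)(\pi)\,\psi(\mu)$. Then
\[
\|F-p\|_1\le\|F-T_tF\|_1+\|T_t(F-g)\|_1+\|(I-\Pi)T_tg\|_2 .
\]
The first term is twice the probability that the walk changes the value of $F$
in time $t$. By a union bound and Lemma~\ref{lem:smooth}, applied for each $z$
with $X_{ij}=\ip{w^b_i}{z_j}$, it is at most $Cm\gamma$. The second term is at
most $4m\gamma$, since $T_t$ contracts the $\ell_1$ norm. The third is at most
$e^{-td/2}\le\gamma$.

By Fact~\ref{fact:degree}, each $\Pi T_tc_\psi$ has degree at most $d$, so
$\E[p\mid x]$ lies in the span of $\Phi$. Since $F$ is a function of $x$,
Jensen's inequality gives $\|F-\E[p\mid x]\|_1\le\|F-p\|_1\le Cm\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:basis}]
By Theorem~\ref{th:round} with $M=\Theta(1/\gamma^2)$, sorting gives a
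$\gamma$-rounding scheme with $B=O(\log(n)/\gamma^2)$ cells. For this $B$ we
have $(1/\gamma)^{O(B)}=n^{O(\log(1/\gamma)/\gamma^2)}$. Apply
Lemma~\ref{lem:basis} with $k=m=1$ and $\gamma=\eps/C$.
\end{proof}

\section{$\ell_1$ Approximation for Sequences of Vectors}\label{sec:vector}

In this section $k\ge2$ is fixed, and implicit constants may depend on $k$.
Let $M$ be a sufficiently large multiple of $k+1$. We define layers, coarse
layers and cells as in Section~\ref{sec:round}, except that all of $[n]$ is
now a single side, numbered from $1$. There are again $O(M\log n)$ cells.

We need a substitute for sorting. The \emph{oscillation} of a linear function
on a set of ranks is the difference between its greatest and least values on
the corresponding items. A hyperplane \emph{crosses} a set of items if there
are items of the set strictly on each side of it.

\begin{lemma}\label{lem:order}
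Any multiset of $n$ points of $\R^k$ can be arranged, in deterministic
polynomial time, into a sequence $z_1,\ldots,z_n$ such that every coarse layer
$L$ has the following properties.
\begin{enumerate}
\item The preceding layer $L'$ splits into groups of $k+1$ ranks. A linear
function with oscillation $a$ on $L$ has oscillation at least $a/(2k)$ on each
group.
\item The cells of $L$ crossed by any one hyperplane contain at most
$\delta|L|$ ranks in total, where $\delta=O(M^{-1/(k+1)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sort the points lexicographically, so that the output depends only on the
multiset. Then remove barycentric spanners \citep{AK08} one after another, as
follows. Among the remaining points, find the vertices of a simplex of maximum
volume in their affine hull. Pad them with other remaining points to a group
of $k+1$, and give this group the next $k+1$ ranks. The last group may be
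smaller.

By Cramer's rule, all remaining points have barycentric coordinates in
$[-1,1]$ with respect to the simplex. So the oscillation of a linear function
on them is at most $2k$ times its oscillation on the group. This gives the
first property, which is unaffected by reordering within layers.

For the second property we use the partition theorem of \citet{Mat92}. For
$2\le b<N$, any $N$ points of $\R^k$ can be divided in polynomial time into
parts of size between $b$ and $2b$, so that every hyperplane crosses
$O((N/b)^{1-1/k})$ parts. Repeated points can be perturbed symbolically, since
crossings survive small perturbations.

Apply this theorem to the points of $L$ with $b=\lceil|L|M^{-k/(k+1)}\rceil$,
and list the parts consecutively. The parts crossed by a hyperplane contain
$O(|L|M^{-1/(k+1)})$ points. A crossed cell either lies in a crossed part or
meets more than one part. There are at most $M^{k/(k+1)}$ cells of the latter
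kind, and each has at most $2|L|/M$ ranks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:vector}]
Given $\gamma\le1/2$, choose $M=O(\gamma^{-4(k+1)})$ such that
$\delta\le\gamma^4$ and $M\ge\gamma^{-12}$. We show that Lemma~\ref{lem:order}
gives an $O(\gamma)$-rounding scheme. The theorem then follows from
Lemma~\ref{lem:basis} with $m=1$, taking $\gamma$ to be a small multiple of
$\eps$.

Fix $z$, $w$ and $\theta$, and assume that there is a coarse layer. As before,
we may subtract a common vector from all the $w_i$. By the centerpoint theorem
we can thus assume that every closed halfspace of $\R^k$ containing the origin
contains at least $n/(k+1)$ of the $w_i$. Let $X_{ij}=\ip{w_i}{z_j}$. Give the
pair $(i,L)$ mass $|L|/n$, and let its magnitude $a(i,L)$ be the oscillation
of $\ip{w_i}\cdot$ on $L$. Define $V$ by \eqref{eq:V}.

We first check that
\begin{equation}\label{eq:gamma2}
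\Gamma_X(u)=\Omega(V(u))\qquad\text{for all }u>0 .
\end{equation}
Fix $(i,L)$. Each group of $L'$ contains a rank $j$ for which $X_{ij}$ is at
distance at least $a(i,L)/(4k)$ from a median of row $i$. For at least half of
all $j'$ we then have $|\ip{w_i}{z_j-z_{j'}}|\ge a(i,L)/(4k)$. For each such
$j,j'$, at least $n/(k+1)$ positions $i'$ satisfy
$|\ip{w_i-w_{i'}}{z_j-z_{j'}}|\ge|\ip{w_i}{z_j-z_{j'}}|$. This gives
$\Omega(|L|n^2)$ quadruples for each pair, and \eqref{eq:gamma2} follows.

List the pairs in order of nonincreasing magnitude. Their total mass exceeds
$M$. Call a pair \emph{large} if it lies in the shortest prefix of mass at
least $\gamma^{-2}$. Call it \emph{tiny} if it lies outside the shortest
prefix of mass at least $\gamma^{-8}$. Let $s$ and $s'$ be the last magnitudes
in these two prefixes, and put
\[
\lambda=\gamma\sqrt{V(s)}+\gamma^{-3}s' .
\]
We have $V(s)\ge\gamma^{-2}s^2$ and $V(s')\ge\gamma^{-8}s'^2$. If $\lambda>0$,
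apply Lemma~\ref{lem:anti} with $Y=0$, at scale $s$ when the first term of
$\lambda$ is the larger one and at scale $s'$ otherwise. With
\eqref{eq:gamma2} this gives
\begin{equation}\label{eq:margin}
\pr\bigl[|S_X-\theta|<3\lambda\bigr]=O(\gamma).
\end{equation}
If $\lambda=0$, the event in \eqref{eq:margin} is empty.

Let $Y_{ij}=\ip{w_i}{\bar z_j-z_j}$ if $j\in L$ for a pair $(i,L)$ that is not
large, and $Y_{ij}=0$ otherwise. The rows of $Y$ sum to zero. Let $\omega_j$
be the oscillation of $\ip{w_i}\cdot$ on the cell of $j$. Integrating the
second property of Lemma~\ref{lem:order} over the level sets of
$\ip{w_i}\cdot$ gives $\sum_{j\in L}\omega_j\le\delta|L|\,a(i,L)$. Since
$|Y_{ij}|\le\omega_j\le a(i,L)$, it follows that
$\sum_{i,j}Y_{ij}^2\le\delta nV(s)$. By Lemma~\ref{lem:anti} and Chebyshev's
inequality,
\begin{equation}\label{eq:Y}
\pr\bigl[|S_Y|>\gamma\sqrt{V(s)}\bigr]=O(\gamma).
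\end{equation}

We handle the large pairs by resampling. A position $i$ with $\pi(i)$ in a
coarse layer $L$ is called large or tiny when the pair $(i,L)$ is. Let $I$ be
the set of large positions. For each $i\in I$ in turn, draw an independent
uniform rank $J_i$ from the layer of $\pi(i)$, and exchange the ranks of $i$
and of the current holder of $J_i$. Each step transposes $i$ with a uniformly
random position of the same layer. So the resulting permutation $\pi'$ is
uniform and has the same set $I$.

Except with probability $O(\gamma)$, we have $|I|\le\gamma^{-3}$, the $J_i$
are distinct, and all positions $\pi^{-1}(J_i)$ are tiny. The first claim
follows from $\E[|I|]\le\gamma^{-2}+1$. For the other two, note that the
expected number of positions in coarse layers that are not tiny is at most
$\gamma^{-8}+1$. Since coarse layers have more than $M$ ranks, the additional
failure probability is at most $(\gamma^{-6}+\gamma^{-3}(\gamma^{-8}+1))/M$.

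In this case $\pi'(i)=J_i$ for all $i\in I$. Exactly $|I|$ other positions
move, and each of their terms changes by at most $s'$. Define
\[
A=\sum_{i\notin I}\ip{w_i}{z_{\pi(i)}},\qquad
U=A+\sum_{i\in I}\ip{w_i}{z_{J_i}},\qquad
\bar U=A+\sum_{i\in I}\ip{w_i}{\bar z_{J_i}} .
\]
Applying \eqref{eq:margin} and \eqref{eq:Y} to $\pi'$, we find that except
with probability $O(\gamma)$,
\[
|\ip w{z_{\pi'}}-U|\le\lambda,\qquad
|\ip w{\bar z_{\pi'}}-\bar U|\le\lambda,\qquad
|\ip w{z_{\pi'}}-\theta|\ge3\lambda .
\]
Suppose that these inequalities hold and that rounding changes the sign at
$\pi'$. Then either $\bar U<\theta+\lambda\le U$ or
$U<\theta-\lambda\le\bar U$.

To bound the probability of this, fix $\pi$ with $|I|\le\gamma^{-3}$. Define
$U^-$ and $U^+$ by replacing each term $\ip{w_i}{z_{J_i}}$ of $U$ with the
least and the greatest value of $\ip{w_i}\cdot$ on the cell of $J_i$. Both $U$
and $\bar U$ lie in $[U^-,U^+]$. Fix $y\in\{\theta-\lambda,\theta+\lambda\}$
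and change $U^-$ into $U^+$ one term at a time.

Consider the step for $i$, and condition on all the other $J_{i'}$. The sum
passes from below $y$ to at least $y$ only if a certain fixed number exceeds
the least value on the cell of $J_i$ and is at most the greatest value. All
such cells are crossed by one hyperplane, at a level slightly below that
number. So this has probability at most $\delta$. Hence
$\pr[U^-<y\le U^+]\le|I|\delta\le\gamma$ for both values of $y$, and rounding
changes the sign with probability $O(\gamma)$.
\end{proof}

\section{Agnostic Learning of Halfspaces}\label{sec:learn}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
We construct $\Phi$ from unlabeled examples and then apply Theorem~\ref{th:l1}
to fresh examples, with $\eps$ scaled down by a constant. Parts 1 and 3 use
the bases of Theorems~\ref{th:basis} and~\ref{th:vector}. Part 2 uses
Lemma~\ref{lem:basis} with $k=1$, $\gamma=\Theta(\eps/m)$ and the
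$B=O(m^2\log(n)/\eps^2)$ cells of Theorem~\ref{th:round}. The values of the
basis functions are rational numbers with $O(n\log n)$ bits, whatever the
magnitude of the data, so the regression is a linear program of polynomial
size. Both stages succeed with probability at least $0.89$.
\end{proof}

The standard Gaussian distribution is exchangeable, so lower bounds for it
apply to our problem. \citet{DKPZ21} proved that, when $n$ is at least a fixed
polynomial in $1/\eps$, a statistical query algorithm that agnostically learns
halfspaces on this distribution needs either $2^{n^{\Omega(1)}}$ queries or
tolerance $n^{-\Omega(1/\eps^2)}$. Thus no such algorithm can improve the
exponent in Part 1 by more than a factor of $O(\log(1/\eps))$.

Finally, on product distributions over domains of polynomial size, the
algorithm of \citet{BOW10} also learns all \emph{additive} threshold functions
$\sgn(\sum_i\phi_i(x_i)-\theta)$. For this larger class exchangeability is of
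no help.

\begin{proposition}
Agnostic learning of halfspaces on arbitrary distributions over $\{0,1\}^n$
reduces in polynomial time, with the same excess error and a randomized
hypothesis, to agnostic learning of additive threshold functions on
exchangeable distributions over $[2n]^n$.
\end{proposition}

\begin{proof}
Map a point $u\in\{0,1\}^n$ to a uniformly random ordering $x$ of the numbers
$2j-u_j$, $j\in[n]$, and keep its label. The distribution of $x$ is
exchangeable. For $v\in\R^n$ define $\phi(2j-1)=v_j$ and $\phi(2j)=0$. Then
$\sum_i\phi(x_i)=\ip vu$, so the best additive threshold function of $x$ is at
least as accurate as the best halfspace in $u$. To classify a new point, apply
the same random map and then the learned hypothesis.
\end{proof}

Under the assumption on refuting random XOR formulas used by \citet{Dan16},
the first of these problems has no polynomial time algorithm for small
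constant $\eps$. Under that assumption, Corollary~\ref{cor:learn} cannot be
extended from linear to additive functions.

\end{document}
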